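# Controllability without normality: a sharp lower bound for $C^k$ control-affine inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normality, the absence of a nonzero adjoint arc, is a known test for strong local controllability of a differential inclusion. We determine how cheaply a system can be controlled when this test fails at the reference solution and at all nearby ones. We treat inclusions $\dot x\in f(t,x)+G(t,x)U(t)$ in $\mathbb R^m$ with $f$ and $G$ of class $C^k$ in $x$, $G$ injective, $U(t)$ closed, and a convex endpoint set. The $W^{1,1}$ cost $\mu(r)$ of realizing all terminal perturbations of size $r$ must then satisfy $\mu(r)/r^{1/k}\to\infty$ as $r\to0$. Examples in dimension $2k+3$ show that the divergence can be arbitrarily slow. For $C^\infty$ data the cost exceeds every positive power of $r$, and this is sharp in dimension four. The proof rests on a bound, independent of the dimension of the domain, for balls contained in the image of a $C^k$ map without regular points.

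**Key Words.** Differential inclusion, controllability, strong controllability, normality, Hölder rate, quantitative Sard theorem.

**AMS subject classifications.** 93B05, 34A60, 49K21, 58K05, 14P10.

## 1 Introduction

We consider the family of systems

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[0,1],\qquad (x(0),x(1)+v)\in S, \tag{$1_v$}$$

where $F:[0,1]\times\mathbb R^m\rightrightarrows\mathbb R^m$, the set $S\subset\mathbb R^m\times\mathbb R^m$ is closed, and $v\in\mathbb R^m$ is a perturbation. Trajectories belong to $W^{1,1}$, with norm $\|x\|=|x(0)|+\int_0^1|\dot x|\,dt$. Fix a solution $z$ of $(1_0)$. The *cost of controllability* at $z$ is

$$\mu(r)=\sup_{|v|\le r}\ \inf\{\|x-z\| : x \text{ solves } (1_v)\},\qquad \inf\emptyset=+\infty .$$

We use three notions from Jourani [6].

- The system $(1_0)$ is *locally controllable* at $z$ if $\mu(r)\to0$ as $r\downarrow0$.

- The system $(1_v)$ is *strongly locally controllable* at a solution $x$ if there is $C$ such that, for all small $v_0,v_1$, some trajectory $x'$ satisfies $(x'(0)+v_0,\,x'(1)+v+v_1)\in S$ and $\|x'-x\|\le C(|v_0|+|v_1|)$.

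- A solution $x$ of $(1_v)$ is *normal* if $p=0$ is the only arc satisfying

$$\dot p(t)\in \operatorname{co}D_L^*F(t,x(t),\dot x(t))(-p(t))\quad\text{a.e.},\tag{2}$$

$$(p(0),-p(1))\in N_L\big(S,(x(0),x(1)+v)\big),\tag{3}$$

$$\langle p(t),\dot x(t)\rangle=\max_{w\in F(t,x(t))}\langle p(t),w\rangle\quad\text{a.e.}\tag{4}$$

In [6], normality is given as a sufficient condition for strong local controllability of sub-Lipschitz inclusions, with related results under the hypotheses of Clarke [2]. That paper also notes that

$$(\dot x_1,\dot x_2)\in\{x_2^3\}\times\mathbb R,\qquad x(0)=x(1)=0,$$

is locally controllable at $z=0$, but not strongly so. Here $\mu(r)$ is of order $r^{1/3}$, and the test only just fails: every trajectory with $x_2\not\equiv0$ is normal.

This suggests a converse to the results of [6]. Call $z$ a *limit of normal solutions* if there are $v_n\to0$ and normal solutions $x_n$ of $(1_{v_n})$ with $\|x_n-z\|\to0$. Which bounds on $\mu$ force $z$ to be such a limit? We answer this under the following hypotheses, where $1\le k\le\infty$.

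**(H₁)** *$F(t,x)=f(t,x)+G(t,x)U(t)$, where $U(t)\subset\mathbb R^l$ is closed and measurable in $t$. The maps $f$, $G$ and their $x$-derivatives up to order $k$ are continuous in $(t,x)$. The matrix $G(t,z(t))$ is injective for every $t$.*

**(H₂)** *$S$ is closed and convex.*

The sets $U(t)$ may be nonconvex and unbounded. Our results are as follows.

1. **Lower bound** (Section 4). If $k$ is finite and $z$ is not a limit of normal solutions, then $\mu(r)/r^{1/k}\to\infty$. For $C^\infty$ data, therefore, controllability at any Hölder rate makes $z$ a limit of normal solutions.

2. **Sharpness** (Section 5). Every positive nondecreasing $\omega$ with $\omega(r)/r^{1/k}\to\infty$ majorizes, near $0$, the cost of some $C^k$ system in $\mathbb R^{2k+3}$ that has no normal solution for any $v$. The corresponding statement for $k=\infty$ holds in $\mathbb R^4$.

Converses of a similar kind are classical for analytic systems (Sussmann and Jurdjevic [14]) and for globally controllable families of vector fields (Sussmann [13]). The closest result is due to Grasse [4]: for locally bounded autonomous $C^1$ systems, among others, small-time local controllability implies normal self-reachability. Jafarpour [5] combines the analytic case of that theorem with polynomial growth of reachable sets to prove stability under high-order perturbations. These results need analyticity, controllability from every point, or controllability in arbitrarily short time. None of these is assumed here.

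The obstacle is that Sard's theorem fails in infinite dimension. Kupka [8] found a cubic polynomial on $\ell^2$ with an interval of critical values. Bates [1], following Kaufman [7], constructed smooth maps of rank at most one from Banach spaces onto the plane. Lerario, Rizzi and Tiberio [10] recently obtained a sub-Riemannian endpoint map all of whose values are critical. Yomdin's quantitative Sard theorem [15] has constants that depend on the dimension of the domain, and the explicit bounds in [9] grow exponentially with it.

In Section 3 we show that one estimate does not depend on the domain. If a $C^k$ map $E$ from a normed space to $\mathbb R^m$ has no regular point on a bounded convex set $K$, then every ball contained in $E(K)$ has radius at most

$$C(k,m)\,(\operatorname{diam}K)^k\sup_{\xi,\xi'\in K}\|D^kE(\xi)-D^kE(\xi')\|. \tag{5}$$

To our knowledge, this estimate and the lower bound derived from it are new.

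## 2 Background

We write $\mathbb B$ for closed Euclidean unit balls and $N_L$ for the limiting normal cone, which consists of the limits of Fréchet normals at nearby points [11]. The relation $q\in D_L^*F(t,x,w)(-p)$ means that $(q,p)\in N_L(\operatorname{Gr}F(t,\cdot),(x,w))$.

For a real or complex matrix $A$ with $m$ rows, put
$$\sigma(A)=\min\{|\eta A| : \eta\in\mathbb C^m,\ |\eta|=1\}.$$
This function is 1-Lipschitz and vanishes exactly when $\operatorname{rank}A<m$. An *algebraic cone* is the common zero set in $\mathbb C^M$ of homogeneous polynomials of positive degree. Dimensions of algebraic sets are complex dimensions.

We use the following standard facts.

**(F₁)** (See [12].) If a polynomial map sends a constructible set $Y$ onto a Zariski dense subset of $\mathbb C^M$, then $\dim Y\ge M$. A polynomial map from a nonempty constructible set $Y$ to $\mathbb C^d$ has a fibre of dimension at least $\dim Y-d$. One more homogeneous equation of positive degree lowers the dimension of an algebraic cone by at most one.

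**(F₂)** (See [3].) Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. A semialgebraic function on a cube is differentiable almost everywhere. For a semialgebraic family of functions of one variable there is $b$ such that the domain of each member, less finitely many points, splits into at most $b$ intervals on which that member is continuous and monotone.

**(F₃)** (A consequence of Lyapunov's convexity theorem.) For $\varphi\in L^1([0,1],\mathbb R^d)$ there is an increasing family of measurable sets $(T_\theta)_{0\le\theta\le1}$ with $T_0=\emptyset$ and $\int_{T_\theta}\varphi=\theta\int_0^1\varphi$.

## 3 A dimension-free estimate for maps without regular points

In this section $k\ge1$ is finite. Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and put $\Delta=\operatorname{co}\{0,e_1,\dots,e_M\}$.

**Theorem 3.1** *There exist $\varepsilon>0$, an integer $M$ and points $\gamma_1,\dots,\gamma_M$ in the unit ball of $\mathbb R^m$, all depending only on $k$ and $m$, with the following property. Let $\Phi$ be a $C^k$ map from a neighbourhood of $\Delta$ to $\mathbb R^m$ such that*

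*i) $\Phi(e_j)=\gamma_j$ for $j=1,\dots,M$;*

*ii) every partial derivative of $\Phi$ of order $k$ has oscillation at most $\varepsilon$ on $\Delta$.*

*Then $D\Phi$ has rank $m$ at some interior point of $\Delta$.*

No bound is imposed on the size of the derivatives of $\Phi$.

**Corollary 3.1** *Let $K$ be a bounded convex subset of a normed space, and let $E$ be a $C^k$ map from a neighbourhood of $K$ to $\mathbb R^m$. Suppose that $DE(\xi)$ is surjective for no $\xi\in K$. Then the radius of any ball in $E(K)$ is bounded by (5), with $C(k,m)=1/\varepsilon$.*

**Proof.** Let $y+r\mathbb B\subset E(K)$ with $r>0$. Pick any $\xi_0\in K$, and points $\xi_j\in K$ with $E(\xi_j)=y+r\gamma_j$. The map
$$\Phi(\lambda)=r^{-1}\Big(E\big(\xi_0+\textstyle\sum_j\lambda_j(\xi_j-\xi_0)\big)-y\Big)$$
satisfies i) and has rank less than $m$ on $\Delta$, so it violates ii). Its derivatives of order $k$ have oscillation at most $r^{-1}(\operatorname{diam}K)^k\sup\|D^kE(\xi)-D^kE(\xi')\|$. This quantity therefore exceeds $\varepsilon$. $\diamondsuit$

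The theorem follows from three lemmas. The first is the main step. It shows that a rank defect near a point makes the Taylor polynomial constant and critical on a complex cone, whose codimension is bounded independently of $M$.

**Lemma 3.1** *Let $M>2mk$, and let $\Phi$ be a $C^k$ map from a neighbourhood of $0\in\mathbb R^M$ to $\mathbb R^m$, with Taylor polynomial $P$ of order $k$ at $0$. Suppose that, for every $v$ in a nonempty open set $O\subset\mathbb R^M$, we have $\operatorname{rank}D\Phi(tv)<m$ for all small $t>0$. Then there is an algebraic cone $Z\subset\mathbb C^M$ with $\dim Z\ge M-2mk$ such that*
$$P=P(0)\quad\text{and}\quad \operatorname{rank}DP<m\qquad\text{on } Z.$$

**Proof.** Write $P=P(0)+H_1+\dots+H_k$, with $H_i$ homogeneous of degree $i$. Fix $v\in O$ and set
$$A(t)=DP(tv)=\sum_{i=1}^k t^{i-1}DH_i(v).$$
Since $D\Phi(tv)=A(t)+o(t^{k-1})$, we have $\sigma(A(t))=o(t^{k-1})$ as $t\downarrow0$.

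The Smith normal form over the ring of convergent power series gives
$$A(t)=B(t)\,[\operatorname{diag}(d_1,\dots,d_m)\ \ 0]\,B'(t).$$
Here $B$ and $B'$ are analytic and invertible at $0$, and each $d_i$ is zero or a power of $t$. If every $d_i$ were a power with exponent at most $k-1$, we would have $\sigma(A(t))\ge ct^{k-1}$ with $c>0$. So some $d_i$ is $O(t^k)$.

The corresponding row $\eta(t)=\eta_0+t\eta_1+\cdots$ of $B(t)^{-1}$ satisfies $\eta_0\ne0$ and $\eta(t)A(t)=O(t^k)$. Comparing coefficients gives

$$\sum_{j=0}^{i-1}\eta_j\,DH_{i-j}(v)=0,\qquad i=1,\dots,k. \tag{6}$$

Let $Y\subset\mathbb C^M\times\mathbb C^{mk}$ be the constructible set of all $(v,\eta_0,\dots,\eta_{k-1})$ satisfying (6) and $\eta_0\neq0$. Its projection to $\mathbb C^M$ contains the Zariski dense set $O$, so $\dim Y\ge M$. By (F₁) we can *fix* $(\eta_0,\dots,\eta_{k-1})$, with $\eta_0\ne0$, so that the set $V\subset\mathbb C^M$ of solutions $v$ of (6) has dimension at least $M-mk$. The equation with $i=1$ reads $\eta_0DH_1=0$ and does not involve $v$.

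The homogeneous equations
$$\sum_{j=0}^{i-1}s^j\eta_j\,DH_{i-j}(v)=0,\qquad i=2,\dots,k,$$
define an algebraic cone in $\mathbb C\times\mathbb C^M$. It contains $(s,sv)$ for all $s\in\mathbb C$ and $v\in V$, so its dimension is at least $M-mk+1$.

Impose the $1+mk$ further scalar equations $s=0$ and $H_1(v)=\dots=H_k(v)=0$. This leaves an algebraic cone $Z\subset\mathbb C^M$ of dimension at least $M-2mk$. On $Z$ we have $P=P(0)$ and $\eta_0DH_i=0$ for all $i$. Hence $\eta_0DP=0$ on $Z$. $\diamondsuit$

The second lemma finds one subspace of bounded dimension that meets translates of many such cones.

**Lemma 3.2** *Let $1\le N<M$, and let $Z_1,\dots,Z_M\subset\mathbb C^M$ be algebraic cones of dimension at least $M-N$. There are a linear map $L:\mathbb C^N\to\mathbb C^M$ with $\|L\|\le4M\sqrt N$ and points $\zeta_j$ in the unit ball of $\mathbb C^N$ such that $L\zeta_j\in e_j+Z_j$ for every $j$.*

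**Proof.** Let $A$ be an $M\times N$ matrix with independent standard complex Gaussian entries, and let $R=2\sqrt M$. Fix $j$. Let $g$ be the $j$-th row of $A$, and let $A'$ be $A$ with that row replaced by zero. Condition on $A'$.

There is $(\zeta,s)\in\mathbb C^{N+1}\setminus\{0\}$, depending only on $A'$, with $A'\zeta+se_j\in Z_j$. Indeed, either the map $(\zeta,s)\mapsto A'\zeta+se_j$ has a nonzero kernel, or its image has dimension $N+1$ and meets $Z_j\setminus\{0\}$ by (F₁).

If $\zeta=0$, then $-e_j\in Z_j$, so $A0\in e_j+Z_j$. Otherwise normalize $|\zeta|=1$ and put $c=g\zeta-s$. Then
$$A\zeta=(A'\zeta+se_j)+ce_j,$$
so $A(\zeta/c)\in e_j+Z_j$ whenever $c\ne0$. The variable $g\zeta$ has density at most $1/\pi$. Thus $|c|<1/R$ with probability at most $R^{-2}$.

By Fubini's theorem, $A(R\mathbb B)$ misses $e_j+Z_j$ with probability at most $R^{-2}$. It therefore misses at least one of the $M$ sets with probability at most $1/4$. By Markov's inequality, $\|A\|>2\sqrt{MN}$ also has probability at most $1/4$. Choose $A$ outside both events and take $L=RA$. $\diamondsuit$

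The third lemma is a variant of Yomdin's argument on near-critical values [15]. For a polynomial map $Q:\mathbb C^N\to\mathbb C^m$ and $\epsilon>0$, put
$$T(Q,\epsilon)=\{y\in\mathbb R^m:\ \exists\,\zeta\in\mathbb C^N,\ |\zeta|\le1,\ |Q(\zeta)-y|\le\epsilon,\ \sigma(DQ(\zeta))\le\epsilon\}.$$

**Lemma 3.3** *There are $\epsilon_0>0$ and a finite subset $\Gamma$ of the unit ball of $\mathbb R^m$, depending only on $N,m,k$, such that $\Gamma\not\subset T(Q,\epsilon_0)$ for every $Q$ of degree at most $k$.*

**Proof.** All constants in this proof depend only on $N,m,k$. By (F₂), the relation $y\in T(Q,\epsilon)$ is decided by the signs of finitely many real polynomials in $(Q,\epsilon,y)$. For fixed $(Q,\epsilon)$, let $\pi(y)$ be the product of those that do not vanish identically in $y$. Then $\pi\ne0$, and its degree is at most a constant $D$. A connected set on which $\pi$ has no zero is either contained in $T(Q,\epsilon)$ or disjoint from it.

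Choose $\Gamma$ so that $\max_\Gamma|\cdot|$ is a norm on polynomials of degree at most $D$. By equivalence of norms, there is a constant $\delta>0$ such that $\pi$ has no zero on the cube $W$ of side $\delta$ centred at a point of $\Gamma$ where $|\pi|$ is largest.

Suppose that $\Gamma\subset T(Q,\epsilon)$. Then $W\subset T(Q,\epsilon)$. Select the point $\zeta$ in the definition of $T(Q,\epsilon)$ as a semialgebraic function of $(Q,\epsilon,y)$, and write
$$Q(\zeta(y))=y+\epsilon\,w(y),\qquad y\in W.$$
The real and imaginary parts of the components of $\zeta$ and $w$ are bounded by $1$. Apply (F₂) on lines parallel to the axes. Each of these functions $\varphi$ then satisfies $\int_W|\partial_i\varphi|\le2b\,\delta^{m-1}$ for a constant $b$.

Hence at some point of $W$ both maps are differentiable and $\|D\zeta\|+\|Dw\|\le C$, with $C$ constant. At that point
$$I=DQ(\zeta)\,D\zeta-\epsilon\,Dw.$$
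Multiply on the left by a unit row $\eta$ with $|\eta DQ(\zeta)|\le\epsilon$. This gives $1\le C\epsilon$, so $\epsilon_0=1/(2C)$ works. $\diamondsuit$

**Proof of Theorem 3.1.** Put $N=2mk$, and take $\epsilon_0$ and $\Gamma=\{\gamma_1,\dots,\gamma_M\}$ from Lemma 3.3. After adding points we may assume $M>N$. Let $\Phi$ satisfy i) and ii), and suppose that $\operatorname{rank}D\Phi<m$ on $\operatorname{int}\Delta$.

Let $P$ and $P_j$ be the Taylor polynomials of $\Phi$ of order $k$ at $0$ and at $e_j$. By ii) and integration along segments from $0$, all derivatives of $\Phi-P$ of order at most $k$ are bounded by $\varepsilon$ on $\Delta$. Now $P_j-P$ is the Taylor polynomial of $\Phi-P$ at $e_j$. Hence

$$|P_j-P|+\|DP_j-DP\|\le C\varepsilon\quad\text{on the ball of radius }4M\sqrt N\text{ in }\mathbb C^M, \tag{7}$$

where $C$ depends only on $k$ and $m$.

Apply Lemma 3.1 at $e_j$, with $O=\operatorname{int}\Delta-e_j$. It gives algebraic cones $Z_j$ of dimension at least $M-N$ such that $P_j=\gamma_j$ and $\sigma(DP_j)=0$ on $e_j+Z_j$. Take $L$ and $\zeta_j$ from Lemma 3.2, and put $Q=P\circ L$. By (7),
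$$|Q(\zeta_j)-\gamma_j|\le C\varepsilon,\qquad \sigma(DQ(\zeta_j))\le 4M\sqrt N\,C\varepsilon .$$
With $\varepsilon=\epsilon_0/(4M\sqrt N\,C)$ we obtain $\Gamma\subset T(Q,\epsilon_0)$, contrary to Lemma 3.3. $\diamondsuit$

## 4 A lower bound on the cost of controllability

**Theorem 4.1** *Assume (H₁) with $k$ finite, and (H₂). Suppose that*
$$\liminf_{r\downarrow0}\ \mu(r)/r^{1/k}<\infty .$$
*Then there are $v_n\to0$ and normal solutions $x_n$ of $(1_{v_n})$ with $\|x_n-z\|\to0$, such that $(1_{v_n})$ is strongly locally controllable at $x_n$.*

The lower bound is its contrapositive.

**Corollary 4.1** *Assume (H₁) and (H₂), and suppose that $z$ is not a limit of normal solutions. If $k$ is finite, then $\mu(r)/r^{1/k}\to\infty$ as $r\downarrow0$. If $k=\infty$, then $\mu(r)/r^\alpha\to\infty$ for every $\alpha>0$.*

We first introduce the endpoint map. For $\xi=(s_0,s_1,u)$ in $\mathbb R^m\times\mathbb R^m\times L^1([0,1],\mathbb R^l)$, let $x_\xi$ solve
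$$\dot x=f(t,x)+G(t,x)u,\qquad x(0)=s_0,$$
and put $E(\xi)=s_1-x_\xi(1)$. Let
$$\mathcal D=\{\xi:\ (s_0,s_1)\in S,\ u(t)\in U(t)\text{ a.e.}\}.$$
For $\xi\in\mathcal D$, the arc $x_\xi$ solves $(1_v)$ with $v=E(\xi)$.

The matrix $G$ is uniformly injective near the graph of $z$. So each trajectory near $z$ has a unique control, and this control is integrable. Let $\bar u$ be the control of $z$, and put $\bar\xi=(z(0),z(1),\bar u)$.

The map $(x,\xi)\mapsto(x(0)-s_0,\ \dot x-f(\cdot,x)-G(\cdot,x)u)$ is of class $C^k$ with values in $\mathbb R^m\times L^1$. Its derivative in $x\in W^{1,1}$ is an isomorphism. By the implicit function theorem, $\xi\mapsto x_\xi\in W^{1,1}$ and $E$ are defined and of class $C^k$ on a ball around $\bar\xi$. We shrink this ball so that $G(t,x_\xi(t))$ stays injective. On the ball,

$$DE(\xi)(s_0',s_1',u')=s_1'-R(0)s_0'-\int_0^1R(t)G(t,x_\xi(t))u'(t)\,dt, \tag{8}$$

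where $\dot R=-RA$, $R(1)=I$, and $A(t)$ is the Jacobian of $f(t,\cdot)+G(t,\cdot)u(t)$ at $x_\xi(t)$.

The next lemma is the classical needle-variation argument, written in the present terms.

**Lemma 4.1** *Let $\xi\in\mathcal D$ lie in this ball, and put $v=E(\xi)$. Suppose that there are $\xi_0,\dots,\xi_M\in\mathcal D$ such that the vectors $w_j=DE(\xi)(\xi_j-\xi)$ satisfy*

$$0\in\operatorname{int}\operatorname{co}\{w_0,\dots,w_M\}. \tag{9}$$

*Then $x_\xi$ is a normal solution of $(1_v)$, and $(1_v)$ is strongly locally controllable at $x_\xi$.*

**Proof.** Write $\xi=(s,u)$ and $\xi_j=(s^j,u_j)$ with $s,s^j\in S$, and put $x=x_\xi$.

*Normality.* A Fréchet normal to $\operatorname{Gr}F(t,\cdot)$ at $(x',f(t,x')+G(t,x')u')$ is orthogonal there to the graph of the smooth selection $f(t,\cdot)+G(t,\cdot)u'$. As the base point tends to $(x(t),\dot x(t))$, injectivity forces $u'\to u(t)$. Therefore (2) implies $\dot p=-A^Tp$, that is, $p(t)=R(t)^Tp(1)$. By (8), (3) and (4),
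$$\langle p(1),w_j\rangle=-\langle (p(0),-p(1)),s^j-s\rangle-\int_0^1\langle p,G(t,x)(u_j-u)\rangle\,dt\ \ge0$$
for every $j$. Now (9) gives $p(1)=0$, so $p=0$.

*Strong controllability.* Apply (F₃) to the function with components $|u_j-u|$ and $R\,G(\cdot,x)(u_j-u)$, for $j=0,\dots,M$. For small $\theta\in\mathbb R_+^{M+1}$, let $u_\theta=u_j$ on $T_{\theta_0+\dots+\theta_j}\setminus T_{\theta_0+\dots+\theta_{j-1}}$, and let $u_\theta=u$ elsewhere. Then
$$\xi(\theta)=\big(s+\textstyle\sum_j\theta_j(s^j-s),\ u_\theta\big)$$
belongs to $\mathcal D$, is Lipschitz in $\theta$, and satisfies $DE(\xi)(\xi(\theta)-\xi)=\sum_j\theta_jw_j$.

By (9) there is a continuous map $y\mapsto\theta(y)\in\mathbb R_+^{M+1}$ with $\sum_j\theta_j(y)w_j=y$ and $|\theta(y)|\le C|y|$. Put $\xi'=\xi(\theta(y))-(v_0,0,0)$. Then
$$E(\xi')=v+y+O(|v_0|)+o(|y|).$$
For small $v_0,v_1$, Brouwer's theorem gives $y=O(|v_0|+|v_1|)$ with $E(\xi')=v+v_1$. The trajectory $x_{\xi'}$ has the required properties. $\diamondsuit$

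**Proof of Theorem 4.1.** Let $x$ be a solution of $(1_v)$ near $z$, with control $u$. We have
$$G(t,x)(u-\bar u)=\dot x-\dot z-\big(f(t,x)-f(t,z)\big)-\big(G(t,x)-G(t,z)\big)\bar u .$$
Hence $\xi=(x(0),x(1)+v,u)\in\mathcal D$ satisfies $\|\xi-\bar\xi\|\le C(\|x-z\|+|v|)$. It also satisfies $E(\xi)=v$.

Take $\gamma_1,\dots,\gamma_M$ from Theorem 3.1. By hypothesis there is $C_1$ such that, for $r$ in a sequence tending to $0$, we can choose $\xi_j=(s^j,u_j)\in\mathcal D$ with
$$E(\xi_j)=r\gamma_j,\qquad \|\xi_j-\bar\xi\|\le C_1r^{1/k},\qquad j=1,\dots,M.$$
Put $\xi_0=\bar\xi$, $u_0=\bar u$ and
$$\Phi(\lambda)=r^{-1}E\big(\bar\xi+\textstyle\sum_{j\ge1}\lambda_j(\xi_j-\bar\xi)\big).$$
On $\Delta$, the oscillation of each derivative of $\Phi$ of order $k$ is at most $C_1^k$ times the oscillation of $D^kE$ on the ball of radius $C_1r^{1/k}$ about $\bar\xi$. This tends to $0$, so Theorem 3.1 applies for small $r$.

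We obtain a convex combination $\xi^*=(s^*,u^*)=\sum_{j=0}^M\lambda_j\xi_j$, with all $\lambda_j>0$, such that the vectors $w_j^*=DE(\xi^*)(\xi_j-\xi^*)$ span $\mathbb R^m$. Since $\sum_j\lambda_jw_j^*=0$, these vectors satisfy (9).

By (H₂), $s^*\in S$. The control $u^*$ may be inadmissible, so we replace it. Divide $[0,1]$ into $\nu$ equal intervals, and divide each of these in the proportions $\lambda_0,\dots,\lambda_M$. Let $u^\nu=u_j$ on the $j$-th pieces. Then $\xi^\nu=(s^*,u^\nu)\in\mathcal D$, and $\|\xi^\nu-\bar\xi\|=O(r^{1/k})$ uniformly in $\nu$.

The controls $u^\nu$ are dominated by $\sum_j|u_j|$ and converge weakly to $u^*$ in $L^1$. The equations for $x_\xi$ and $R$ are affine in the control. By the Arzelà–Ascoli theorem and uniqueness, their solutions for $\xi^\nu$ converge uniformly to those for $\xi^*$. Formula (8) then gives
$$DE(\xi^\nu)(\xi_j-\xi^\nu)\to w_j^* .$$

Condition (9) is open, so Lemma 4.1 applies to $\xi^\nu$ for large $\nu$. Both $\|x_{\xi^\nu}-z\|$ and $|E(\xi^\nu)|$ are $O(r^{1/k})$. Letting $r\to0$ along the sequence completes the proof. $\diamondsuit$

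## 5 Sharpness of the lower bound

In the constructions below, $S=\{(0,0)\}$ and $z=0$. The solutions of the systems $(1_v)$ are then just the trajectories starting at $0$.

**Theorem 5.1** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. Suppose that one of the following holds:*

*i) $k$ is finite, $m=2k+3$, and $\omega(r)/r^{1/k}\to\infty$ as $r\downarrow0$;*

*ii) $k=\infty$, $m=4$, and $\omega(r)/r^\alpha\to\infty$ for every $\alpha>0$.*

*Then there is $F$ satisfying (H₁), with compact convex values, such that $(1_0)$ is locally controllable at $0$ and $\mu(r)\le\omega(r)$ for small $r$. Yet no system $(1_v)$ has a normal solution, or a solution at which it is strongly locally controllable.*

In both cases the last assertion comes from the following lemma.

**Lemma 5.1** *Write $x=(a,y)$, and let $F(t,x)=F_0(t,a)\times\{h(t,a)\}$, with $h$ and $D_ah$ continuous. Let $x$ solve $(1_v)$. Suppose that a unit vector $\eta$ satisfies $\eta^TD_ah(t,a(t))=0$ for all $t$. Then $x$ is not normal, and $(1_v)$ is not strongly locally controllable at $x$.*

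**Proof.** Uniformly in $t$,
$$\langle\eta,h(t,a')-h(t,a(t))\rangle=o(|a'-a(t)|).$$
For the constant arc $p=(0,\eta)$, the pair $(0,p)$ is therefore a Fréchet normal to $\operatorname{Gr}F(t,\cdot)$ at $(x(t),\dot x(t))$. This gives (2), while (3) and (4) are immediate.

Integrating the same estimate gives $\langle\eta,y'(1)-y(1)\rangle=o(\|x'-x\|)$ for trajectories $x'$ starting at $0$. This rules out strong local controllability. $\diamondsuit$

### 5.1 Finite smoothness

Put $n=2k+1$. We need a self-similar map of the kind constructed by Kaufman [7] and Bates [1].

**Lemma 5.2** *There is a $C^k$ map $K:\mathbb R^n\to\mathbb R^2$, vanishing outside $[0,1]^n$, such that $\operatorname{rank}DK\le1$ everywhere and $K([0,1]^n)\supset[-1,1]^2$.*

**Proof.** Let $q=2^{k+1}$. Divide $[0,1]^n$ into $q^{2n}$ cells of side $q^{-2}$. Divide $[-1,1]^2$ into $q^{2n}$ equal squares, with centres $c_i$.

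Let $Q_i$ be the closed cube concentric with the $i$-th cell and of half its side. Let $\Theta_i$ be the homothety of ratio $2q^2$ taking $Q_i$ onto $[0,1]^n$. Choose a smooth function $\chi_i$, supported in the open $i$-th cell and equal to $1$ near $Q_i$.

On the Banach space of $C^k$ maps vanishing outside $[0,1]^n$, consider the operator
$$K\longmapsto\sum_i\big(\chi_i\,c_i+q^{-n}K\circ\Theta_i\big).$$
The summands have disjoint supports. In the norm $\max_{|\beta|\le k}\|\partial^\beta K\|_\infty$, the operator is therefore a contraction with constant $q^{-n}(2q^2)^k=1/2$.

It preserves the closed condition $\operatorname{rank}DK\le1$, because $D\chi_i$ vanishes on $Q_i$ and $D(K\circ\Theta_i)$ vanishes off $Q_i$. Iterating from $0$, we see that the fixed point $K$ satisfies this condition.

The compact set $J=K([0,1]^n)$ contains $c_i+q^{-n}J$ for every $i$. Hence it contains all sums $\sum_{j\ge0}q^{-nj}c_{i_j}$, and these fill $[-1,1]^2$. $\diamondsuit$

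**Proof of Theorem 5.1 in case i).** Replacing $\omega(r)$ by $\min\{\omega(r),r^{1/(2k)}\}$, we may assume $\omega(r)\to0$. Put $c=24\sqrt n$ and
$$\epsilon_j=\sup\{r\in(0,1]:\ \omega(r)\le c2^{-j}\}.$$
Then $\epsilon_j\to0$ and $\omega(\epsilon_j/2)\le c2^{-j}$. The hypothesis on $\omega$ gives $\epsilon_j=o(2^{-jk})$. Define
$$\phi(a)=\sum_{j\ge1}\epsilon_jK\big(2^ja-(2,\dots,2)\big).$$
The terms are supported in the disjoint cubes $2^{-j}[2,3]^n$, and their $C^k$ norms tend to $0$. So $\phi$ is of class $C^k$, $\phi(0)=0$ and $\operatorname{rank}D\phi\le1$.

Choose smooth functions $\rho,\beta\ge0$ on $[0,1]$ such that $\rho$ vanishes exactly on $[1/3,2/3]$, while $\beta$ is supported in that interval and has integral $1$. Set

$$F(t,a,y)=\rho(t)\mathbb B\times\{\beta(t)\phi(a)\},\qquad (a,y)\in\mathbb R^n\times\mathbb R^2. \tag{10}$$

Along any trajectory, $a$ is constant on the support of $\beta$. Lemma 5.1 thus applies, with $\eta$ orthogonal to the range of $D\phi(a(1/2))$.

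Now let $|(a^1,y^1)|\le r$ with $r$ small. Choose $j$ with $c2^{-j-1}<\omega(r)\le c2^{-j}$. Then $r\le\epsilon_j$, so $\phi(a^*)=y^1$ for some $a^*\in2^{-j}[2,3]^n$. Move $a$ along a segment from $0$ to $a^*$ during $[0,1/3]$, and from $a^*$ to $a^1$ during $[2/3,1]$. This trajectory ends at $(a^1,y^1)$, and
$$\|x\|\le 2|a^*|+2r\le6\sqrt n\,2^{-j}+2r\le\tfrac12\omega(r)+2r\le\omega(r).\qquad\diamondsuit$$

### 5.2 Infinite smoothness

By Sard's theorem, the map $K$ of Lemma 5.2 cannot be $C^\infty$. We instead encode the target in binary digits, as in Kupka's example [8] and its use in [10], spending one time interval on each digit. The scales are chosen to match the prescribed cost.

**Proof of Theorem 5.1 in case ii).** We may assume $\omega\le1$. For $n\ge1$ put
$$t_n=\tfrac12-\tfrac1{2n},\qquad I_n=[t_n,t_{n+1}],\qquad \tau_n=t_{n+1}-t_n,\qquad s_n(t)=\frac{t-t_n}{\tau_n},$$
$$\delta_n=e^{-\sqrt n}\,\omega(2^{-n}),\qquad \kappa_n=(\delta_n/6)^5 .$$
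Let $g_{4i},\dots,g_{4i+3}$ be the four vectors $(\pm2^{-i},0)$, $(0,\pm2^{-i})$. Fix smooth real functions as follows:

- $\chi$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$;
- $\beta\ge0$ is supported in $(1/4,1/2)$ and has integral $1$;
- $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$;
- $b\not\equiv0$ is supported in $(1/2,1)$.

For $a=(a_1,a_2)$, define $d(t)=\sum_{n\ge n_0}\delta_n\chi(s_n(t))$ and
$$h(t,a)=\sum_{n\ge n_0}\frac{\beta(s_n(t))}{\tau_n}\ \psi\Big(\frac{a_1}{\delta_n}\Big)\,\psi\Big(\frac{\kappa_n-a_2}{\kappa_n-\kappa_{n+1}}\Big)\,g_n .$$
The system is

$$\dot a_1\in[-1,1],\qquad \dot a_2=a_1^2\,(a_1-d(t))^2+b(t)a_1,\qquad \dot y=h(t,a). \tag{11}$$

*Smoothness.* Since $\delta_n\le e^{-\sqrt n}$, the function $d$ is smooth. Choose $n_0$ so large that $|\dot d|\le1$ and that $\delta_n\le\tau_n$ for $n\ge n_0$.

The hypothesis on $\omega$ gives $\delta_n=2^{-o(n)}$. Since $\delta_{n+1}/\delta_n\le e^{\sqrt n-\sqrt{n+1}}$, we also have $\kappa_n-\kappa_{n+1}=2^{-o(n)}$. For each fixed $j$, the $n$-th term of $h$ thus has $C^j$ norm at most $2^{-n/4+o(n)}$. Hence $h$ is smooth.

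*Absence of normal solutions.* Along a trajectory from $0$, the function $a_2$ is nonnegative and nondecreasing on $[0,1/2]$. Suppose that $D_ah(t,a(t))\ne0$ at some $t\in I_n$. Then $s_n(t)\in(1/4,1/2)$, and either $a_2(t)>\kappa_{n+1}$ or $a_1(t)\in(\delta_n/3,2\delta_n/3)$.

In the second case, $d=\delta_n$ on $[t,t+\delta_n/6]\subset I_n$, and both $|a_1|$ and $|a_1-d|$ are at least $\delta_n/6$ there. So $a_2$ increases by at least $\kappa_n$.

In both cases $a_2\ge\kappa_{n+1}$ on $[t_{n+1},1/2]$. All later terms of $h$, and their derivatives, then vanish along the trajectory. Consequently $D_ah(t,a(t))$ can be nonzero on at most one interval $I_n$, where its range lies in $\mathbb Rg_n$. Lemma 5.1 applies with $\eta\perp g_n$, or with any $\eta$ if there is no such interval.

*The cost.* Let $|(a^1,y^1)|\le r$, where $2^{-i-1}<r\le2^{-i}$ and $i$ is large. Binary expansion gives
$$y^1=\sum_{n\ge4i+4}c_ng_n,\qquad c_n\in\{0,1\},\qquad \sum_n c_n|g_n|\le2r .$$
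Put $c_n=0$ for smaller $n$, and take $a_1=c_nd$ on $I_n$. Then $a_2=0$ on $[0,1/2]$, $a(1/2)=0$ and $y(1/2)=y^1$. The cost of this part is at most
$$\|\chi'\|_{L^1}\sum_{n\ge4i+4}\delta_n+2r\ \le\ \|\chi'\|_{L^1}\,\omega(r)\sum_{n\ge4i+4}e^{-\sqrt n}+2r=o(\omega(r)).$$

On $[1/2,1]$, where $h=0$, take $a_1=\lambda_1(2t-1)+\lambda_2b(t)$. The map $\lambda\mapsto a(1)$ has Jacobian determinant $\int b^2>0$ at $0$. By the inverse function theorem we reach $a(1)=a^1$ admissibly, at a further cost $O(r)$. Thus $\mu(r)=o(\omega(r))$. $\diamondsuit$

**Remark.** Let $k$ be finite and $0<\alpha<1/(5k)$. With $\delta_n=2^{-\alpha n/4}$, the $n$-th term of $h$ has $C^k$ norm at most $2^{-(1-5k\alpha)n/4+o(n)}$. The same proof then gives a $C^k$ system in $\mathbb R^4$ with $\mu(r)=O(r^\alpha)$ and no normal solution. So the critical exponent has order $1/k$ already in dimension four. We have not determined its exact value in a prescribed dimension $m<2k+3$.

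The last two examples show that Theorem 4.1 needs both the perturbations $v_n$ and a restriction on $S$.

**Example 5.1** *Take (10) with $a,y\in\mathbb R$ and $\phi(a)=a^3$. The data are smooth and $\mu(r)=O(r^{1/3})$. Every solution of $(1_0)$ has $a(1/2)=0$, so by Lemma 5.1 none is normal. One therefore cannot require $v_n=0$.*

**Example 5.2** *Let $m=1$, $F=\{0\}$, $z=0$ and $S=\mathcal C\times\mathcal C$, where $\mathcal C$ is the middle-thirds Cantor set. Since $\mathcal C-\mathcal C=[-1,1]$ and $\mathcal C/3\subset\mathcal C$, we have $\mu(r)\le3r$ for $r\le1$. Left and right endpoints of gaps are each dense in $\mathcal C$, so $N_L(S,s)=\mathbb R^2$ at every $s\in S$. Hence $p\equiv1$ satisfies (2)–(4) along every solution of every $(1_v)$. Closedness of $S$ alone cannot replace (H₂).*

## References

[1] S. M. Bates, On smooth rank-1 mappings of Banach spaces onto the plane, J. Differential Geom., 37 (1993) 729–733.

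[2] F. H. Clarke, Necessary conditions in dynamic optimization, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[3] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[4] K. A. Grasse, On the relation between small-time local controllability and normal self-reachability, Math. Control Signals Systems, 5 (1992) 41–66.

[5] S. Jafarpour, On small-time local controllability, arXiv:1604.02432.

[6] A. Jourani, Controllability and strong controllability of differential inclusions, Nonlinear Anal., 75 (2012) 1374–1384.

[7] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom., 14 (1979) 593–594.

[8] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, Proc. Amer. Math. Soc., 16 (1965) 954–957.

[9] A. Lerario, L. Rizzi, D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.

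[10] A. Lerario, L. Rizzi, D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

[11] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

[12] I. R. Shafarevich, Basic Algebraic Geometry 1, 3rd ed., Springer, Heidelberg, 2013.

[13] H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, J. Differential Equations, 20 (1976) 292–315.

[14] H. J. Sussmann, V. Jurdjevic, Controllability of nonlinear systems, J. Differential Equations, 12 (1972) 95–116.

[15] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann., 264 (1983) 495–515.
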